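# Sharp Span Bounds and Square-Root Regret for Communicating Observable POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward reinforcement learning rests on an optimality equation whose solution has bounded span. For Markov decision processes, communication between states is enough to guarantee one. For partially observable processes (POMDPs), existing guarantees also impose mixing, renewal or contraction conditions on the dynamics. We show that an informative sensor can replace these conditions. Suppose the sensor is $\gamma$-observable and every state can be reached with probability $p$ in expected time $D$. Then the optimality equation has a continuous convex solution of span at most $(2D+450\gamma^{-2})/p$, and this order is optimal jointly in all three parameters. A sensor guarantees a bounded solution for all communicating dynamics exactly when its matrix has full column rank. When the transitions and sensor are unknown, we obtain regret of order $\sqrt T$ against the optimal gain, up to logarithms and with polynomial dependence on the remaining parameters. The learner uses one trajectory, and the transitions need not be positive, invertible or mixing. Without communication, approximating the optimal gain is undecidable even for arbitrarily accurate sensors.

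## 1 Introduction

In a communicating Markov decision process (MDP), the average-reward optimality equation has a solution whose span is bounded by the diameter. This fact supports regret bounds that require no mixing (Bartlett and Tewari, 2009; Jaksch et al., 2010). Its proof is short: an agent in a poor state can travel to the best state and continue from there.

In a POMDP the relevant state is a belief, and the argument breaks. The best belief is a point mass, which an agent with a noisy sensor may never hold. The $T^{2/3}$ and $\sqrt T$ regret bounds of Xiong et al. (2022) and Russo et al. (2025b) avoid the difficulty by assuming that every action moves every state to every state with positive probability. This excludes queues, navigation on a grid, and any action that leaves the state unchanged.

For finite horizons, an *observable* sensor makes assumptions on the transitions unnecessary (Liu et al., 2022; Golowich et al., 2022a,b). We ask whether observability and communication suffice in the average-reward setting, both for the optimality equation and for learning. To our knowledge, both questions were open.

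We answer both affirmatively. Let $\gamma$ be the observability margin, and suppose each state can be reached with probability $p$ in expected time $D$. The agent need not know whether it has succeeded. We prove that the optimality equation has a solution $(g,h)$ with

$$
\operatorname{sp}(h)\le B:=\frac{2D+450\gamma^{-2}}{p}. \tag{1}
$$

The bound can be read as the cost of $1/p$ attempts, each spending $D$ steps on travel and order $\gamma^{-2}$ steps on checking the outcome.

The proof lets an agent with one belief imitate an optimal agent with another. If the beliefs are far apart, observations separate them at a definite rate. If they are close, convexity allows their difference to be discarded. Lemma 4.1 turns these alternatives into a comparison principle. Lemmas 4.2 and 4.3 apply it with two potentials, and Theorem 4.4 adds communication to obtain (1).

Our contributions are as follows.

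1. **A sharp span bound.** We prove (1), a modulus of continuity for $h$, and a lower bound matching (1) up to a universal constant.
2. **Square-root regret without mixing.** For $S$ states, $A$ actions and $O$ observations, an optimistic learner has expected regret at most $B\,SAO^2\gamma^{-4}\sqrt T$, up to logarithmic factors.
3. **The role of each assumption.** Every rank-deficient sensor admits communicating dynamics with no bounded solution. Without communication, the optimal gain cannot be approximated by any algorithm, however small the sensor's positive error rate.

The regret result is statistical. Its learner searches a large finite model class and is not computationally efficient.

## 2 Related Work

**The optimality equation.** The vanishing-discount method reduces existence to uniform control of relative discounted values (Ross, 1968). Platzman (1980) obtains such control from two conditions. The first is reachability, which is close to our (A2). The second asks that, under every policy, the product of filter matrices be subrectangular with positive probability. It fails whenever the sensor has positive entries and one action leaves the state unchanged.

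Other sufficient conditions use renewal (Fernández-Gaucherand et al., 1991), coupling of the hidden chain (Borkar, 2000), accessibility of the interior of the simplex (Hsu et al., 2006), or contraction of the filter kernel (Demirci et al., 2024). Our proof also ends with a vanishing discount. The new part is the uniform bound.

**Average-reward learning.** Azizzadenesheli et al. (2016) compete with memoryless policies. Russo et al. (2025a) obtain $\sqrt T$ regret with a known sensor and positive transitions. Jordan and Kamgarpour (2026) learn finite-window policies from one trajectory under minorization conditions. Table 1 lists the closest results.

| Work | Main assumptions | Conclusion |
|---|---|---|
| Platzman (1980) | reachability; subrectangular products | bounded solution |
| Jafarnia-Jahromi et al. (2022) | bounded span and estimation rates assumed | $T^{2/3}$ Bayesian regret |
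| Xiong et al. (2022) | full-rank sensor; positive, invertible transitions | $T^{2/3}$ regret |
| Russo et al. (2025b) | full-rank sensor; positive, invertible transitions | $\sqrt T$ regret |
| This paper | full-rank sensor; communication | sharp span bound; $\sqrt T$ regret |

*Table 1. Average-reward guarantees, with logarithms omitted.*

**Observability and filtering.** Condition (A1) is due to Even-Dar et al. (2007). Golowich et al. (2022a) show that it implies exponential filter stability. Lemma 5.2 is a version of that phenomenon for signed vectors. Controlling the distance between normalized vectors through their exterior product appears in Atar and Zeitouni (1997) for filters and in Andersson and Molén (2026) for finite density bases.

Our learner combines the optimistic likelihood method and operator telescoping of Liu et al. (2022) with a span constraint as in Bartlett and Tewari (2009).

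**Decidability.** Approximating the optimal gain of a general POMDP is undecidable (Madani et al., 2003). That reduction uses no informative observations. Belly et al. (2025) recover decidability for certain infinite-horizon objectives when the state is occasionally revealed with certainty. Theorem 6.3 shows that high accuracy alone does not make the gain approximable.

## 3 Preliminaries

### 3.1 Model and beliefs

At step $t=1,2,\dots$, the hidden state $s_t$ emits $o_t\sim M(\cdot\mid s_t)$. The agent chooses $a_t$ and earns $r(s_t,o_t,a_t)\in[0,1]$. The next state is drawn from column $s_t$ of the matrix $P_{a_t}$. Policies may depend on past actions, observations so far, and an independent random seed.

The belief $b_t$ is the conditional law of $s_t$ just before $o_t$ is seen. For a vector $x\ge0$, write $|x|=\sum_sx_s$ and $\bar x=x/|x|$. Vector inequalities and minima are coordinatewise. We extend a function $h$ of beliefs homogeneously, by $h(x)=|x|h(\bar x)$ and $h(0)=0$. Its span $\operatorname{sp}(h)$ is $\sup h-\inf h$ over beliefs.

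A *rule* is a map $d$ from observations to actions. Given a rule, put

$$
K_{o,a}=P_a\operatorname{diag}(M(o\mid\cdot)),\qquad
x_o=K_{o,d(o)}x,\qquad
r_d(s)=\sum_oM(o\mid s)\,r(s,o,d(o)).
$$

For $x\ge0$ we have $|x_o|=(Mx)(o)$, so $\sum_o|x_o|=|x|$. After observation $o$, belief $b$ becomes $b_o/|b_o|$.

We write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$ and use the standard inequalities

$$
\mathrm{KL}(\mu\|\nu)\ge2\,\mathrm{TV}(\mu,\nu)^2,\qquad
\sum_o\sqrt{\mu(o)\nu(o)}\le1-\tfrac12\mathrm{TV}(\mu,\nu)^2. \tag{2}
$$

### 3.2 The optimality equation

Define $(\mathcal Th)(x)=\max_d\{\langle r_d,x\rangle+\sum_oh(x_o)\}$. The average-reward optimality equation is

$$
g+h(b)=(\mathcal Th)(b)\quad\text{for every belief }b. \tag{3}
$$

Let $V_n(b)$ be the optimal expected reward over $n$ steps. If (3) has a bounded solution, iterating it gives

$$
|V_n(b)-ng|\le\operatorname{sp}(h)\quad\text{for all }n\text{ and }b. \tag{4}
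$$

The greedy policy, which uses a maximizing rule at each belief, earns at least $ng-\operatorname{sp}(h)$. Thus $g$ is the optimal gain from every initial belief.

### 3.3 Assumptions

- **(A1) Observability.** For some $\gamma\in(0,1]$ and all beliefs $b,b'$, we have $\mathrm{TV}(Mb,Mb')\ge\gamma\,\mathrm{TV}(b,b')$.
- **(A2) Communication.** There are $D<\infty$ and $p>0$ such that, for every initial belief and every state $s$, some policy and stopping time $\tau\ge1$ satisfy $\mathbb E\tau\le D$ and $\mathbb P(s_\tau=s)\ge p$. The decision to stop at $t$ may use the seed and $o_1,\dots,o_t$.

Condition (A1) holds for some $\gamma$ exactly when $M$ has full column rank. In particular, it implies $S\le O$.

Condition (A2) holds for some $(D,p)$ exactly when the hidden MDP is communicating, meaning that its transition graph is strongly connected. Necessity is immediate. For sufficiency, let $\alpha$ be the least positive transition probability. Uniform actions and a uniform $\tau\in\{1,\dots,S\}$ give $D=S$ and $p=(\alpha/A)^{S-1}/S$.

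The parameters are often much better. A fully observed MDP of diameter $D_0$ has $(D,p)=(D_0+1,1)$. If all transition probabilities are at least $\alpha$, then $(D,p)=(2,\alpha)$.

## 4 The Span Bound

Assume (A1) throughout this section.

### 4.1 Relative discounted values

Fix $\beta\in(0,1)$, and let $W$ be the optimal $\beta$-discounted value. It is a supremum of linear functions with coefficients in $[0,1/(1-\beta)]$, so it is continuous, convex and homogeneous. Let $m$ be its minimum over beliefs, and set

$$
u(x)=W(x)-m|x|,\qquad R=\operatorname{sp}(u),\qquad g_\beta=(1-\beta)m.
$$

Then $u$ is subadditive, $0\le u(x)\le R|x|$, and $g_\beta+(1-\beta)R\le1$. The discounted Bellman equation becomes

$$
u(x)=\max_d\Big\{\langle r_d,x\rangle-g_\beta|x|+\beta\sum_ou(x_o)\Big\}. \tag{5}
$$

Our aim is to bound $R$ independently of $\beta$.

Let $0\le x\le z$, and use at $z$ a rule that is optimal at $x$. Equation (5) gives the *imitation inequality*

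$$
u(x)-u(z)\le|z-x|+\beta\sum_o\big[u(x_o)-u(z_o)\big]. \tag{6}
$$

For beliefs $b,b'$, subadditivity gives the *trimming inequality*

$$
u(b)\le u(\min\{b,b'\})+R\,\mathrm{TV}(b,b'). \tag{7}
$$

### 4.2 A comparison principle

**Lemma 4.1 (Comparison).** *Let $\Psi(x,z)\ge0$ be continuous and jointly homogeneous of degree one on $\{0\le x\le z\}$. Put $F(x,z)=u(x)-u(z)-\Psi(x,z)$. Suppose every such pair with $|z|=1$ satisfies at least one of the following:*

- *(a) $F(x,z)\le0$;*
- *(b) $F(x',z)>F(x,z)$ for some $0\le x'\le z$;*
- *(c) $\Psi(x,z)-\sum_o\Psi(x_o,z_o)\ge|z-x|$ for every rule.*

*Then $F\le0$ everywhere.*

*Proof.* By compactness, $F$ attains a maximum $F^*$ over pairs with $|z|=1$. Suppose $F^*>0$. A maximizer satisfies neither (a) nor (b), so it satisfies (c). Homogeneity gives $F(x_o,z_o)\le F^*|z_o|$. By (6),

$$
u(x)-u(z)\le|z-x|+\sum_o\Psi(x_o,z_o)+\beta F^*\le\Psi(x,z)+\beta F^*.
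$$

Hence $F^*\le\beta F^*$, a contradiction. ∎

### 4.3 Nearby beliefs

**Lemma 4.2 (Modulus of continuity).** *If $\mathrm{TV}(b,b')=\varepsilon$, then*

$$
|u(b)-u(b')|\le2R\varepsilon+8\gamma^{-2}\varepsilon\log(e/\varepsilon).
$$

*Proof.* For $0\le x\le z$, write $y=z-x$ and take

$$
\Psi(x,z)=R|y|+8\gamma^{-2}|y|\log\frac{e|z|}{|y|},
$$

with value zero at $y=0$. We check the alternatives of Lemma 4.1. Let $|z|=1$ and $\delta=|y|$.

*Case 1: $\delta=0$ or $\delta\ge1/2$.* If $\delta=0$, then $F=0$. If $\delta\ge1/2$, then $u(x)\le R(1-\delta)\le R\delta$. So (a) holds.

In the remaining cases, $0<\delta<1/2$ and $z=(1-\delta)\bar x+\delta\bar y$.

*Case 2: $\mathrm{TV}(\bar x,\bar y)\le1/2$.* Put $x'=\min\{\bar x,z\}$. Then

$$
\delta':=|z-x'|=\mathrm{TV}(\bar x,z)=\delta\,\mathrm{TV}(\bar x,\bar y)\le\delta/2.
$$

Nonnegativity of $u$ and (7) give $u(x)\le u(\bar x)\le u(x')+R\delta'$. Therefore $u(x)-R\delta\le u(x')-R\delta'$. Since $t\log(e/t)$ is strictly increasing on $[0,1]$, (b) holds.

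*Case 3: $\mathrm{TV}(\bar x,\bar y)>1/2$.* Now $\mathrm{TV}(\bar y,z)=(1-\delta)\mathrm{TV}(\bar x,\bar y)>1/4$. Substitute $|y_o|=\delta(M\bar y)(o)$ and $|z_o|=(Mz)(o)$, and use (A1) and (2):

$$
\Psi(x,z)-\sum_o\Psi(x_o,z_o)
=8\gamma^{-2}\delta\,\mathrm{KL}(M\bar y\|Mz)
\ge8\gamma^{-2}\delta\cdot2(\gamma/4)^2=\delta.
$$

So (c) holds.

Thus $u(x)-u(z)\le\Psi(x,z)$ for all pairs. Take $x=\min\{b,b'\}$ and $z=b'$, and add (7). Exchanging $b$ and $b'$ gives the other sign. ∎

### 4.4 Beliefs with a small favorable component

The next lemma shows that a belief containing a $q$-fraction of a valuable belief inherits a proportional share of its value. The additive loss does not depend on $q$.

**Lemma 4.3 (Value of a component).** *If $z$ and $b$ are beliefs and $z\ge qb$ for some $q\in[0,1]$, then*

$$
u(z)\ge q\big(u(b)-R/2\big)-222\gamma^{-2}.
$$

*Proof.* The claim is trivial for $q=0$. Fix $q>0$ and take

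$$
\Psi(x,z)=\frac R4|x|+\frac{Rq}4|z|+\frac{222}{\gamma^2}\sqrt{\frac{|x||z|}{q}}.
$$

Consider any pair $0\le x\le z$ with $|z|=1$, and put $\kappa=|x|$.

*Case 1: $\kappa\le q/3$.* Then $u(x)\le R\kappa\le R\kappa/4+Rq/4$, so (a) holds.

*Case 2: $\kappa>q/3$ and $\mathrm{TV}(\bar x,z)\le1/8$.* Since $u(z)\ge0$ and $\kappa\le1$, Lemma 4.2 gives

$$
u(x)-u(z)\le\kappa\big(u(\bar x)-u(z)\big)\le\kappa\big(R/4+4\gamma^{-2}\big).
$$

As $\kappa\le\sqrt{\kappa/q}$, (a) holds.

*Case 3: $\kappa>q/3$ and $\mathrm{TV}(\bar x,z)>1/8$.* The two linear terms of $\Psi$ are preserved by summing over $o$. By (A1) and (2),

$$
\sum_o\sqrt{|x_o||z_o|}\le\sqrt\kappa\,(1-\gamma^2/128).
$$

The potential therefore drops by at least $222/(128\sqrt3)>1\ge|z-x|$, so (c) holds.

Apply Lemma 4.1 at $x=qb$, where $\Psi=Rq/2+222\gamma^{-2}$. ∎

### 4.5 Solving the optimality equation

**Theorem 4.4 (Span bound).** *Under (A1) and (A2), equation (3) has a convex solution with $0\le h\le B$ on beliefs, where $B$ is defined in (1). For $\mathrm{TV}(b,b')=\varepsilon$, it satisfies*

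$$
|h(b)-h(b')|\le2B\varepsilon+8\gamma^{-2}\varepsilon\log(e/\varepsilon). \tag{8}
$$

*Proof.* Fix $\beta$. We first show that $R\le B$, and we may assume $R\ge2$.

By convexity, $u$ attains its maximum at a point mass $e_{s^*}$. Equation (5) at $e_{s^*}$ provides an action $a^*$ such that $b^*=P_{a^*}e_{s^*}$ has $u(b^*)\ge R-1$.

Start from a belief $b_1$ with $u(b_1)=0$. Follow the policy from (A2) with target $s^*$, and play $a^*$ at time $\tau$. For every belief $b$ and every rule, (5) implies

$$
\sum_ou(b_o)\le u(b)+g_\beta+(1-\beta)R\le u(b)+1.
$$

Hence $u(b_{t+1})-t$ is a supermartingale. Since $u$ is bounded on beliefs, optional stopping gives $\mathbb E\,u(b_{\tau+1})\le D$.

Let $Q$ be the posterior probability of $s_\tau=s^*$ at the time of stopping. Then $\mathbb EQ\ge p$ and $b_{\tau+1}\ge Qb^*$. Lemma 4.3 yields

$$
D\ge p\,(R/2-1)-222\gamma^{-2}.
$$

Thus $R\le2+(2D+444\gamma^{-2})/p\le B$.

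By this bound and Lemma 4.2, the functions $u$ are uniformly bounded and equicontinuous as $\beta$ varies. Choose $\beta\uparrow1$ along a sequence for which $u\to h$ uniformly on beliefs and $g_\beta\to g$. Passing to the limit in (5) gives (3). Convexity and both bounds pass to the limit as well. ∎

**Corollary 4.5 (Approximability).** *The optimal gain of a rational POMDP with a full-column-rank sensor and communicating dynamics can be computed to any prescribed accuracy $\varepsilon$.*

*Proof.* Valid parameters are computable from $\gamma\ge\sigma_{\min}(M)/\sqrt S$ and Section 3.3. By (4), it suffices to compute $V_n(b)/n$ for $n\ge B/\varepsilon$. ∎

**Remark 4.6 (Several observations).** Suppose that, in place of (A1), every $j$-step policy separates beliefs with margin $\gamma$ through the joint law of its $j$ observations. Iterating (6) $j$ times replaces $|z-x|$ by $j|z-x|$, and replaces observations by observation strings. The proofs above then give Theorem 4.4 with $j\gamma^{-2}$ in place of $\gamma^{-2}$. This version allows $O<S$.

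## 5 Learning from a Single Trajectory

Now let the reward be a known function $r(o,a)\in[0,1]$. The transitions, sensor and initial belief are unknown. The learner knows $S,A,O$, the horizon $T$, and valid parameters $\gamma,D,p$. Its regret is

$$
\mathrm{Reg}_T=Tg-\sum_{t=1}^Tr(o_t,a_t).
$$

Below, $C$ denotes a universal constant that may change between occurrences, and $\Lambda=\log(2AOT/\gamma)$.

### 5.1 The learner

Let $N=\lceil4OT^2/\gamma\rceil$. Let $\Theta$ be the set of models whose transition and sensor entries are positive multiples of $1/N$, and whose sensor satisfies (A1) with margin $\gamma/2$. Put

$$
\iota=\log(2ST|\Theta|)\le C\,SAO\,\Lambda.
$$

For $\theta\in\Theta$, let $b_t^\theta$ be its filter, started from the uniform belief and run on the entire history. Every entry of $b_t^\theta$ is at least $1/N$. Define its prediction and likelihood by

$$
q_t^\theta=M^\theta b_t^\theta,\qquad \mathcal L_t(\theta)=\prod_{i\le t}q_i^\theta(o_i).
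$$

Let $(g_\theta,h_\theta)$ maximize $g'$ over pairs $(g',h')$ such that $0\le h'\le B$ on beliefs and

$$
g'+h'(b)\le(\mathcal T_\theta h')(b) \tag{9}
$$

at every belief that this filter can hold at steps $1,\dots,T$. Only finitely many values of $h'$ are involved, so the maximum exists. The pair $(0,0)$ is feasible, so $g_\theta\ge0$.

Divide time into episodes of length $\lceil\sqrt T\rceil$, without resetting the environment. In episode $k$, which starts after step $t_k$, the learner proceeds as follows.

1. Form $\mathcal C_k=\{\theta\in\Theta:\mathcal L_{t_k}(\theta)\ge e^{-\iota}\max_{\theta'\in\Theta}\mathcal L_{t_k}(\theta')\}$.
2. Choose $\theta_k\in\mathcal C_k$ with the largest $g_\theta$.
3. At each step $t$, use a rule $d_t$ attaining $(\mathcal T_{\theta_k}h_{\theta_k})(b_t^{\theta_k})$.

Ties are broken deterministically. We write $k(t)$ for the episode containing $t$, and $\mathbb E_t$ for expectation given $o_1,\dots,o_t$.

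### 5.2 Operator error

The hidden parameters need not be identifiable, so we compare models through their action on predictions. Let $q_t=Mb_t$ be the true prediction, and define

$$
G_{o,a}=MK_{o,a}M^+,
$$

where $M^+$ is the pseudoinverse. Define $G^\theta_{o,a}$ in the same way. Since $M^+M=I$, we have $G_{o_t,a_t}q_t=q_t(o_t)q_{t+1}$, and likewise for $\theta$.

For a string $w$ of observation-action pairs, write $K_w$ and $G_w$ for the corresponding products. Put $\Gamma=6\sqrt O/\gamma$. Appendix A.1 shows that, in the true model and in every $\theta\in\Theta$,

$$
\|M^+v\|_1\le\Gamma\|v\|_2,\qquad \sum_w\|G_wv\|_1\le\Gamma\|v\|_2. \tag{10}
$$

Here $w$ ranges over the strings of a fixed length that are consistent with a deterministic policy.

Define the prediction error and the operator error by

$$
e_t(\theta)=\|q_t^\theta-q_t\|_1,\qquad
\ell_t(\theta)=\sum_o\big\|(G^\theta_{o,d_t(o)}-G_{o,d_t(o)})q_t\big\|_2.
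$$

**Lemma 5.1 (Optimism and cumulative operator error).** *The learner satisfies*

$$
\mathbb E\sum_{t\le T}(g-g_{\theta_{k(t)}})\le5B+3,\qquad
\mathbb E\sum_{t\le T}\ell_t(\theta_{k(t)})\le C\,\Gamma\,SAO\,\Lambda\sqrt T.
$$

The proof is in Appendix A.2.

### 5.3 From operator error to prediction error

Along one long trajectory, old errors must be forgotten. For a strictly positive $z$ and an arbitrary $x\in\mathbb R^S$, consider the weighted norm of their exterior product,

$$
\Phi(x,z)=\Big(\sum_{s<s'}\frac{(x_sz_{s'}-x_{s'}z_s)^2}{z_sz_{s'}}\Big)^{1/2}.
$$

**Lemma 5.2 (Forgetting for signed vectors).** *We have $\|x-(\mathbf1^\top x)\bar z\|_1\le\Phi(x,z)$. In a model with positive entries and observability margin $\gamma'$, every rule satisfies*

$$
\sum_o\Phi(x_o,z_o)\le(1-\gamma'^2/8)\,\Phi(x,z).
$$

The proof is in Appendix A.3. Set

$$
L=\big\lceil32\gamma^{-2}\log(\Gamma\sqrt N\,T)\big\rceil\le C\gamma^{-2}\Lambda.
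$$

**Lemma 5.3 (Tracking).** *If $t+L\le T$ and $\theta\in\Theta$ is determined by $o_1,\dots,o_{t-1}$, then*

$$
\mathbb E_{t-1}\,e_{t+L}(\theta)\le2\Gamma\sum_{j=t}^{t+L-1}\mathbb E_{t-1}\,\ell_j(\theta)+\frac1T.
$$

*Proof.* Condition on the past. Let $w$ range over the learner's continuations for steps $t,\dots,t+L-1$, one for each observation string. Let $\pi_w$ be the true conditional probability of $w$. Then $G_wq_t=\pi_wq_{t+L}$, where $q_{t+L}$ is evaluated on $w$.

Use the identity

$$
G^\theta_w-G_w=\sum_jG^\theta_{w_{>j}}(G^\theta_{w_j}-G_{w_j})G_{w_{<j}}.
$$

The prefix maps $q_t$ to $q_j$ times the probability of that prefix. Applying (10) to the suffix gives

$$
\Delta:=\sum_w\|G^\theta_wq_t-G_wq_t\|_1\le\Gamma\sum_j\mathbb E_{t-1}\,\ell_j(\theta).
$$

Put $x=(M^\theta)^+q_t$ and $c_w=\mathbf1^\top K^\theta_wx=\mathbf1^\top G^\theta_wq_t$. Then $\sum_w|c_w-\pi_w|\le\Delta$. Also,

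$$
\Phi(x,b^\theta_t)\le\Big(\sum_sx_s^2/b_t^\theta(s)\Big)^{1/2}\le\Gamma\sqrt N.
$$

Apply Lemma 5.2 for $L$ steps with $\gamma'=\gamma/2$, and then multiply by the stochastic matrix $M^\theta$:

$$
\sum_w\|G^\theta_wq_t-c_wq^\theta_{t+L}\|_1\le\Gamma\sqrt N\,e^{-\gamma^2L/32}\le1/T.
$$

The triangle inequality now gives $\sum_w\pi_w\|q_{t+L}-q^\theta_{t+L}\|_1\le2\Delta+1/T$. ∎

### 5.4 The regret bound

**Theorem 5.4 (Square-root regret).** *Under (A1) and (A2), for every initial belief,*

$$
\mathbb E\,\mathrm{Reg}_T\le C\,\frac{D+\gamma^{-2}}{p}\cdot\frac{SAO^2}{\gamma^4}\,\sqrt T\,\log^2\frac{2AOT}{\gamma}.
$$

*Proof.* Fix $t$ and write $\theta=\theta_{k(t)}$. By (9), $g_\theta+h_\theta(b_t^\theta)$ is at most the expectation of $r(o_t,a_t)+h_\theta(b^\theta_{t+1})$ under $o_t\sim q_t^\theta$. This integrand lies in $[0,B+1]$. Replacing $q_t^\theta$ by $q_t$ therefore gives

$$
g_\theta+h_\theta(b^\theta_t)\le\mathbb E_{t-1}\big[r(o_t,a_t)+h_\theta(b^\theta_{t+1})\big]+B\,e_t(\theta).
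$$

The terms in $h_\theta$ telescope within each of the at most $2\sqrt T$ episodes. By Lemma 5.1,

$$
\mathbb E\,\mathrm{Reg}_T\le5B+3+2B\sqrt T+B\,\mathbb E\sum_te_t(\theta_{k(t)}).
$$

Bound $e_t$ by $2$ on the first $L$ steps of each episode. On the other steps, apply Lemma 5.3 within the episode. Each operator error is counted at most $L$ times, so

$$
\mathbb E\sum_te_t(\theta_{k(t)})
\le4L\sqrt T+1+2\Gamma L\,\mathbb E\sum_t\ell_t(\theta_{k(t)})
\le C\,\Gamma^2L\,SAO\,\Lambda\sqrt T.
$$

Substituting $B$, $\Gamma$ and $L$ proves the theorem. ∎

The exponent of $T$ is optimal, because the class contains communicating MDPs, for which regret of order $\sqrt T$ is unavoidable (Jaksch et al., 2010).

## 6 Sharpness and Failure Regimes

### 6.1 The span bound has the right order

**Proposition 6.1 (Matching lower bound).** *Let $0<\gamma\le1/2$, $0<p\le1/4$ and $D\ge2$. Some two-state POMDP satisfies (A1) and (A2), and every bounded solution of (3) for it has*

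$$
\operatorname{sp}(h)\ge\frac{D+\gamma^{-2}}{11p}.
$$

*Proof.* We give two models on $\{0,1\}$. In both, the reward equals the state, and the actions are *stay* and *shake*. Staying leaves the state unchanged, so $g=1$. By Section 3.2, the greedy policy spends at most $\operatorname{sp}(h)$ steps in state $0$ in expectation.

In the first model the sensor is perfect. Shaking moves $1$ to $0$ surely, and moves $0$ to $1$ with probability $p/(D-1)$. State $0$ can be reached by step $2$. To reach state $1$, with probability $p$ shake until it appears, and otherwise stop at once. This verifies (A2). Leaving state $0$ takes at least $(D-1)/p$ steps in expectation, so $\operatorname{sp}(h)\ge D/(2p)$.

In the second model the sensor reports the state correctly with probability $(1+\gamma)/2$. Shaking redraws the state, with probability $p$ on $1$. Both assumptions hold, with $\tau=2$. Let $\xi_t=b_t(1)$ and start from $\xi_1=p$. Define

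$$
\psi(\xi)=\begin{cases}0,&\xi\le p,\\ \xi/p-1-\log(\xi/p),&\xi>p.\end{cases}
$$

The function $-\log\xi-\psi(\xi)$ is convex, and the posterior $\xi'$ after one observation has mean $\xi$. By Jensen's inequality and convexity of relative entropy,

$$
\mathbb E\psi(\xi')-\psi(\xi)\le\mathbb E\log\frac{\xi}{\xi'}
=\mathrm{KL}\big(Mb\,\|\,M(\cdot\mid1)\big)
\le(1-\xi)\,\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2(1-\xi).
$$

Neither action increases $\psi$. Under the greedy policy, $\sum_t\mathbb E(1-\xi_t)\le\operatorname{sp}(h)$. Hence $\mathbb E\psi(\xi_t)\le3\gamma^2\operatorname{sp}(h)$ for all $t$, and $\xi_t\to1$ in probability. It follows that

$$
3\gamma^2\operatorname{sp}(h)\ge\psi(1)\ge\frac1{3p}.
$$

Finally, $\max\{D/2,\gamma^{-2}/9\}\ge(D+\gamma^{-2})/11$. ∎

### 6.2 Rank-deficient sensors

**Proposition 6.2 (Characterization of sensors).** *Fix a sensor $M$. Equation (3) has a bounded solution for all communicating dynamics and all rewards if and only if $M$ has full column rank.*

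*Proof.* Sufficiency is Theorem 4.4. For the converse, split a nonzero kernel vector into its positive and negative parts. They have equal mass, so normalizing gives beliefs $\mu,\nu$ with disjoint supports and $M\mu=M\nu$. Let $U$ be the set of remaining states, and let the reward be the indicator of $\operatorname{supp}\mu$.

Use two actions. The first redraws the state from $\mu$ on $\operatorname{supp}\mu$, from $\nu$ on $\operatorname{supp}\nu$, and from $(\mu+\nu)/2$ on $U$. The second always redraws it from a fixed full-support belief of the form $c(\mu+\nu)+\rho$, with $\rho\ge0$ supported on $U$. These dynamics are communicating.

From any belief of this form, every observation leaves equal masses on the two supports. Either action then produces another belief of the same form. The gain from such a belief is therefore at most $1/2$, whereas the gain from $\mu$ is $1$. This contradicts (4). ∎

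### 6.3 Accurate sensors without communication

We use the following result (Condon and Lipton, 1989; Madani et al., 2003). Let $v$ be the supremum acceptance probability of a rational probabilistic finite automaton. For every fixed $\varepsilon'\in(0,1/2)$, it is undecidable whether $v>1-\varepsilon'$ or $v\le\varepsilon'$, given that one of the two holds.

**Theorem 6.3 (Undecidability).** *Fix rationals $\eta,\varepsilon\in(0,1/2)$. Consider rational POMDPs in which every state emits its own name with probability at least $1-\eta$. It is undecidable whether the optimal gain from a given state is at least $1-\varepsilon$ or at most $\varepsilon$, given that one of the two holds.*

These sensors satisfy (A1) with $\gamma=1-2\eta$.

*Proof.* Take an automaton with state set $Q$ and initial state $q_0$. Put $\lambda=\eta/|Q|$ and $c=2/\varepsilon$. Add states *start*, *decoy*, *win* and *lose*. The last two are absorbing, and the reward is the indicator of *win*.

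Each $q\in Q$ emits its name with probability $1-\eta$ and a blank otherwise. The decoy emits each name in $Q$ with probability $\lambda(1-\eta)$, a blank with probability $\lambda\eta$, and its own name otherwise. The other states always emit their names. The sensor has the required accuracy, and

$$
\lambda M(o\mid q)\le M(o\mid\text{decoy})\quad\text{for all }o\text{ and }q\in Q, \tag{11}
$$

with equality for the blank.

The actions are the letters, *reset* and *commit*. The transitions are as follows.

- From *start*, every action leads to $q_0$ or the decoy, at odds $\lambda c:1$.
- A letter leaves the decoy unchanged. From $Q$, it follows the automaton with probability $\lambda$ and leads to *start* otherwise.
- *Reset* sends $Q$ and the decoy to *start*.
- *Commit* sends accepting states to *win*, other states of $Q$ to *start*, and the decoy to *lose*.

Suppose the agent commits after playing a word $w$ of length $n$ and seeing $n+1$ observations since leaving *start*. The initial odds and the letters contribute $c\lambda^{n+1}$ to the odds of winning against losing. By (11), the observations contribute at most $\lambda^{-(n+1)}$. These odds are therefore at most $c\operatorname{acc}(w)$, where $\operatorname{acc}(w)$ is the acceptance probability. Equality holds if all the observations are blank. Summing over histories gives $\mathbb P(\text{win})\le cv\,\mathbb P(\text{lose})$ for every policy.

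Conversely, fix $w$. Play it and then commit, provided only blanks appear, and otherwise return to *start* and retry. This policy is absorbed almost surely, at odds $c\operatorname{acc}(w)$. Hence the optimal gain from *start* is exactly $cv/(1+cv)$.

Apply the cited result with $\varepsilon'=\varepsilon^2/2$. Its two cases give gain at least $1-\varepsilon$ and at most $\varepsilon$, respectively. ∎

## 7 Limitations and Discussion

With an observable sensor, communication plays the same role for POMDPs as it does for MDPs. It bounds the cost of a poor initial belief, makes the gain approximable, and permits square-root regret.

The parameters $D$ and $p$ refer to policies that see only observations. They can be much worse than the diameter of the hidden MDP. We have not treated weakly communicating models, and our sensor does not depend on the action.

Proposition 6.1 uses a reward that depends on the hidden state. When the reward is a function of the observation and action, as Theorem 5.4 requires, the best dependence of the span on $\gamma$ may be smaller. The regret bound is optimal in its power of $T$, but we make no such claim for its other factors. An efficient learner and adaptation to unknown $\gamma,D,p$ are not addressed here.

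## Appendix A Deferred Proofs

### A.1 The norm bounds (10)

Let $M$ have margin $\gamma/2$. Take $x\in\mathbb R^S$ and any belief $b$, and put $c=\mathbf1^\top x$. Then $|c|\le\|Mx\|_1$, and $x-cb$ has zero sum. Therefore

$$
\|x\|_1\le|c|+\frac2\gamma\|M(x-cb)\|_1\le\frac6\gamma\|Mx\|_1.
$$

Since $MM^+$ is an orthogonal projection, taking $x=M^+v$ gives the first bound.

For a nonempty string, $G_w=MK_wM^+$. The matrices $K_w$ are nonnegative, and their sum over the strings of a policy is stochastic. Thus $\sum_w\|G_wv\|_1\le\|M^+v\|_1$. For the empty string, use $\|v\|_1\le\sqrt O\|v\|_2$. ∎

### A.2 Proof of Lemma 5.1

**Step 1: a nearly optimistic grid model.** Put $\eta=O/N\le\gamma/(4T^2)$. Given a probability vector $v$ of dimension $n\le O$, assign $\lfloor(N-n)v_i\rfloor+1$ units of mass $1/N$ to coordinate $i$. Distribute the remaining units arbitrarily. The result dominates $(1-\eta)v$, so it is within $2\eta$ of $v$ in $\ell_1$.

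Round every column of the true model in this way. The margin falls by at most $2\eta\le\gamma/2$, so the result is a model $\theta^\circ\in\Theta$. It satisfies $K^\circ_{o,a}\ge(1-\eta)^2K_{o,a}$. The uniform belief dominates $b_1/S$. With $\mathcal L_t^*$ denoting the true likelihood, we obtain

$$
\mathcal L_t(\theta^\circ)\ge(1-\eta)^{2T}\mathcal L_t^*/S\ge\mathcal L_t^*/(2S). \tag{12}
$$

Let $h$ be given by Theorem 4.4. Since $B\ge450\gamma^{-2}$, the modulus (8) is at most $3B\sqrt\varepsilon$. Fix a belief $b$ and a rule $d$, and put $x_o=K_{o,d(o)}b$ and $z_o=K^\circ_{o,d(o)}b$. Then

$$
\sum_o\|x_o-z_o\|_1\le4\eta\le T^{-2},\qquad
|x_o|\,\mathrm{TV}(\bar x_o,\bar z_o)\le\|x_o-z_o\|_1,
$$

where the second inequality is used only when $x_o\ne0$. Jensen's inequality gives

$$
\sum_o|h(x_o)-h(z_o)|\le BT^{-2}+3B/T.
$$

The expected immediate rewards differ by at most $\eta$. So $(g-5B/T,h)$ satisfies (9) for $\theta^\circ$, and $g_{\theta^\circ}\ge g-5B/T$.

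**Step 2: confidence sets.** For each fixed $\theta$, the following are nonnegative supermartingales starting at one:

$$
\frac{\mathcal L_t(\theta)}{\mathcal L_t^*},\qquad
\sqrt{\frac{\mathcal L_t(\theta)}{\mathcal L_t^*}}\exp\Big(\sum_{i\le t}\frac{e_i(\theta)^2}8\Big),\qquad
\exp\Big(\sum_{i\le t}\Big[\frac{\mathbb E_{i-1}e_{i+1}(\theta)^2}8-\frac{e_{i+1}(\theta)^2}4\Big]\Big).
$$

The second uses (2). The third uses $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. By the maximal inequality and a union bound, with probability at least $1-3/T$ all three stay below $T|\Theta|$ for every $\theta$. Call this event $\mathcal E$.

On $\mathcal E$, the first process and (12) show that $\theta^\circ\in\mathcal C_k$ for every $k$. Hence $g-g_{\theta_k}\le5B/T$. Off $\mathcal E$, this difference is at most one. The first claim of the lemma follows.

On $\mathcal E$, every $\theta\in\mathcal C_k$ also has $\mathcal L_{t_k}(\theta)/\mathcal L^*_{t_k}\ge e^{-2\iota}$. The second and third processes give

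$$
\sum_{t\le t_k}e_t(\theta)^2\le16\iota,\qquad
\sum_{t\le t_k}\mathbb E_{t-1}\,e_{t+1}(\theta)^2\le C\iota.
$$

For each $o$, evaluate the next predictions on $(o,d_t(o))$ and suppress these subscripts on $G$. Then

$$
(G^\theta-G)q_t=G^\theta(q_t-q^\theta_t)+q^\theta_t(o)\,q^\theta_{t+1}-q_t(o)\,q_{t+1}.
$$

Summing over $o$ and using (10) gives $\ell_t\le(\Gamma+1)e_t+\mathbb E_{t-1}e_{t+1}$. Consequently,

$$
\sum_{t\le t_k}\ell_t(\theta_k)^2\le C\Gamma^2\iota\quad\text{on }\mathcal E. \tag{13}
$$

**Step 3: summing future errors.** Let $X_t$ be block diagonal, with block $(o,a)$ equal to $\mathbf1\{d_t(o)=a\}\,q_tq_t^\top$. Put

$$
\Sigma_k=(AO)^{-1}I+\sum_{t\le t_k}X_t,\qquad
\omega_t^2=\operatorname{tr}(\Sigma_{k(t)}^{-1}X_t),\qquad
\Omega_k=\sum_{t:\,k(t)=k}\omega_t^2.
$$

Write $\Delta_{o,a}=G^{\theta_k}_{o,a}-G_{o,a}$. Applying (10) to coordinate vectors gives $\sum_{o,a}\|\Delta_{o,a}\|_F^2\le4AO\Gamma^2$. Together with (13), this yields

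$$
\sum_{o,a}\big\|\Delta_{o,a}(\Sigma_k^{o,a})^{1/2}\big\|_F^2
\le4\Gamma^2+\sum_{t\le t_k}\ell_t(\theta_k)^2\le C\Gamma^2\iota.
$$

By Cauchy–Schwarz, $\ell_t(\theta_{k(t)})\le C\Gamma\sqrt\iota\,\omega_t$ on $\mathcal E$. The bound $\ell_t\le2\Gamma$ holds always.

The vectors $q_t$ lie in the range of $M$, so $\sum_tX_t$ has rank at most $SAO$. Its eigenvalues are at most $T$. Since $1+\operatorname{tr}Y\le\det(I+Y)$ for $Y\succeq0$,

$$
\sum_k\log(1+\Omega_k)\le\sum_k\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}\le J:=SAO\log(1+AOT).
$$

Thus at most $2J$ episodes have $\Omega_k>1$, and the $\Omega_k$ of the other episodes sum to at most $2J$. Use $\ell_t\le2\Gamma$ on the former episodes and Cauchy–Schwarz on the latter. On $\mathcal E$,

$$
\sum_t\ell_t(\theta_{k(t)})\le4\Gamma J\lceil\sqrt T\rceil+C\Gamma\sqrt{\iota JT}\le C\,\Gamma\,SAO\,\Lambda\sqrt T.
$$

The complement of $\mathcal E$ adds at most $6\Gamma$ to the expectation. ∎

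### A.3 Proof of Lemma 5.2

Draw $s\sim\bar z$ and put $f(s)=x_s/z_s$. Expanding the variance shows that $\Phi(x,z)=|z|\sqrt{\operatorname{Var}f}$. The first claim follows from

$$
\|x-(\mathbf1^\top x)\bar z\|_1=|z|\,\mathbb E|f-\mathbb Ef|.
$$

A transition replaces $f$ by its conditional expectation given the next state, so it cannot increase $\Phi$. It remains to treat the observation. The case of constant $f$ is trivial, so normalize to $|z|=1$, $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Put

$$
\mu=\mathbb E[f\mid o],\qquad \sigma^2=\operatorname{Var}(f\mid o),\qquad \rho=\sqrt{\sigma^2+\mu^2},\qquad \kappa=1-\mathbb E\sigma.
$$

We must show that $\kappa\ge\gamma'^2/8$.

Since $\mathbb E\rho^2=1$, we have $2\kappa=\mathbb E[(\sigma-1)^2+\mu^2]$. Hence $\mathbb E|\mu|\le\sqrt{2\kappa}$. The triangle inequality in $\mathbb R^2$ also gives $\mathbb E(\rho-1)^2\le2\kappa$, so Cauchy–Schwarz gives $\mathbb E|\rho^2-1|\le2\sqrt{2\kappa}$.

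For any mean-zero function $\varphi$, observability applied to the vector $(z_s\varphi(s))_s$ gives $\gamma'\,\mathbb E|\varphi|\le\mathbb E\big|\mathbb E[\varphi\mid o]\big|$. Taking $\varphi=f$ and $\varphi=f^2-1$ yields

$$
\gamma'\,\mathbb E|f|\le\sqrt{2\kappa},\qquad \gamma'\,\mathbb E|f^2-1|\le2\sqrt{2\kappa}.
$$

Finally, $\frac12\mathbb E|f^2-1|=\mathbb E(1-f^2)_+\ge1-\mathbb E|f|$. Combining these three inequalities gives $\gamma'\le2\sqrt{2\kappa}$, as required. ∎
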